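# The exact cost of linear rules for normal scale mixture priors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Γ-minimax estimation of a $p$-variate normal mean under squared error loss. The priors are mixtures of $N_p(0,\tau I)$, and the law of $\tau$ ranges over a class whose means are bounded and not all zero. Vidakovic and DasGupta (1991) bounded the ratio $\rho_p$ of the linear to the unrestricted Γ-minimax risk by a number $\rho^\star$ free of $p$. We replace their inequality by an identity. It shows that either $\rho_p=\rho^\star=1$ for all $p$, or $\rho_p$ increases strictly to $\rho^\star$. It gives an explicit upper bound that exceeds neither $\rho^\star$ nor $2\rho_p$, whereas $\rho^\star/\rho_p$ is unbounded in every dimension. It also gives a sharp converse, nontrivial for $p\ge3$. For mixing laws on a given interval, and for log-concave ones, we find the best upper bound in terms of $p$ and the largest mean. Least favorable priors are identified for Poisson, inverse gamma and unimodal classes. The identity extends to arbitrary positive definite covariance matrices.

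**Key Words:** Γ-minimax, scale mixture of normals, linear rule, least favorable prior.

**AMS subject classification:** 62C20.

## 1 Introduction

A statistician who can describe a prior only in part is left with a class Γ of priors, and may guard against the worst of them by using a Γ-minimax rule (see Berger (1985)). Such rules are seldom easy to find. The best linear rule usually is, so one wants to know how much is lost by settling for it.

We work with the model
$$X\mid\theta\sim N_p(\theta,I),\qquad \theta\mid\tau\sim N_p(0,\tau I),\qquad \tau\sim G\in\mathcal G, \tag{1}$$
where $\mathcal G$ is a class of laws on $[0,\infty)$. Throughout we assume
$$0<t_0:=\sup_{G\in\mathcal G}E\tau<\infty. \tag{2}$$
Let Γ be the resulting class of priors for $\theta$. Under squared error loss, write $r_\Gamma$ for the Γ-minimax risk, $r_L$ for the Γ-minimax risk among affine rules, and $\rho_p=r_L/r_\Gamma$.

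For a bounded scalar mean, the corresponding ratio was studied by Ibragimov and Has'minskii (1984), and Donoho, Liu and MacGibbon (1990) bounded it by 1.25. For model (1), put
$$\psi(t)=\frac t{1+t},\qquad s=\sup_{G\in\mathcal G}E\psi(\tau).$$
The main theorem of Vidakovic and DasGupta (1991) states that
$$\rho_p\le\rho^\star:=\psi(t_0)/s. \tag{3}$$

Their proof uses convexity of Fisher information, which amounts to revealing $\tau$ to the statistician. The same estimate appears in later work on Gaussian mixtures: see Flåm et al. (2011) and, for a matrix version, Eskenazis and Gavalakis (2023, Corollary 6). Basu (2026) observes that it becomes exact when the data determine the mixing variable. In the other direction, the risk of the James–Stein rule under normal priors (Efron and Morris (1973)) gives
$$r_\Gamma\le ps+2(1-s),\qquad p\ge3. \tag{4}$$

Theorem 3.1 determines $\rho_p$ and improves both (3) and (4), with no assumption beyond (2). Theorem 3.2 gives least favorable priors and best possible bounds under shape restrictions. Our starting point is the device of Efron and Morris (1973) of raising the degrees of freedom from $p$ to $p+2$. Theorem 3.2 also uses a comparison argument close to one of Bayraktar and Wang (2026).

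## 2 Preliminaries

### 2.1 An Identity for the Bayes Risk

Put $V=1+\tau$, and let $k_v$ be the density of $v\chi^2_{p+2}$, so that
$$k_v(y)=C_p\,y^{p/2}v^{-(p+2)/2}e^{-y/(2v)}.$$
Let $Y$ have density $k_V$ given $\tau$. For a law $G$ with finite mean, define
$$f=Ek_V,\qquad g=E\tau k_V,\qquad \hat\tau=E(\tau\mid Y)=\frac{g(Y)}{f(Y)},$$
and
$$\Phi_p(G)=E\psi(\hat\tau)=\int_0^\infty\frac{fg}{f+g}\,dy=1-\int_0^\infty\frac{f^2}{f+g}\,dy. \tag{5}$$

**Lemma 2.1** *Given $\tau=t$, the rule $c(\|X\|^2)X$ has risk $pR(c,t)$, where*
$$R(c,t)=\int\{c^2+t(1-c)^2\}\,k_{1+t}\,dy. \tag{6}$$
*The Bayes risk for $G$ is $p\Phi_p(G)$. The Bayes rule has $c=g/(f+g)$, uniquely up to null sets.*

**Proof:** Given $\tau=t$ and $X$, the law of $\theta$ is $N_p(\psi(t)X,\psi(t)I)$. The risk is therefore
$$p\psi(t)+E\big[\|X\|^2\{c(\|X\|^2)-\psi(t)\}^2\big].$$
The density of $\|X\|^2$, multiplied by $y$, is $p(1+t)k_{1+t}(y)$. Since $\psi(t)+(1+t)\{c-\psi(t)\}^2=c^2+t(1-c)^2$, we get (6).

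The Bayes rule $E\{\psi(\tau)\mid X\}X$ is of the form considered. It remains to minimize
$$R(c,G):=\int R(c,t)\,dG(t)=\int\{c^2f+(1-c)^2g\}\,dy$$
pointwise in $c$. □

**Lemma 2.2** *On laws with finite mean, $\Phi_p$ is concave and weakly continuous, and*
$$\psi(E\tau)\ge\Phi_p(G)\ge\Phi_{p+1}(G)\ge E\psi(\tau). \tag{7}$$
*The first two inequalities are strict if $G$ is not a point mass.*

**Proof:** $\Phi_p$ is concave because it is a minimum of affine functions of $G$. For fixed $y$, both $k_v(y)$ and $vk_v(y)$ are bounded and continuous in $v\ge1$. Weak convergence of $G$ thus gives pointwise convergence of $f$ and $g$. By Scheffé's lemma $f$ also converges in $L^1$, so $\int f\,\psi(g/f)$ converges.

The outer inequalities in (7) are Jensen's. For the middle one, let $Y'=Y+V\xi^2$ with $\xi$ an independent standard normal, and let $\hat\tau'=E(\tau\mid Y')$. The ratio $Y/Y'$ is independent of $(\tau,Y')$, so $\hat\tau=E(\hat\tau'\mid Y)$. Jensen's inequality applies again.

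If $G$ is not a point mass, then
$$(g/f)'(y)=-\tfrac12\operatorname{Cov}(\tau,1/V\mid Y=y)>0.$$
Hence $\hat\tau$ is not constant. Likewise $\hat\tau'$ is strictly increasing in $Y'$, so it is not constant given $Y$. Strict concavity of $\psi$ finishes the proof. □

### 2.2 A Minimax Theorem

Let $\operatorname{co}\mathcal G$ be the convex hull of $\mathcal G$, and let $\mathcal K$ be its weak closure. By (2), $\mathcal K$ is compact. Its members satisfy $E\tau\le t_0$ and $E\psi(\tau)\le s$.

**Lemma 2.3** *We have $r_\Gamma=p\max_{\mathcal K}\Phi_p$. The Bayes rule of any maximizer is Γ-minimax.*

**Proof:** The set $\mathcal C=\{c:0\le c\le1\}\subset L^\infty(0,\infty)$ is convex and weak\* compact. The function $R(c,G)$ is affine in $G\in\operatorname{co}\mathcal G$ and convex in $c$. It is also weak\* lower semicontinuous in $c$: it is the supremum of its tangent functionals, and these are continuous because $f,g\in L^1$.

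Under these conditions the minimax theorem of Fan (1953) gives $c^*\in\mathcal C$ with
$$\sup_{\operatorname{co}\mathcal G}R(c^*,G)=\sup_{\operatorname{co}\mathcal G}\min_{\mathcal C}R(c,G)=\max_{\mathcal K}\Phi_p.$$
Every rule has the same maximum risk over $\mathcal G$ as over $\operatorname{co}\mathcal G$, and this is at least $p\sup_{\operatorname{co}\mathcal G}\Phi_p$. The formula follows.

Let $G^*$ be a maximizer, and take $G_n\in\operatorname{co}\mathcal G$ converging to it. Since $R(c^*,t)$ is nonnegative and continuous in $t$,
$$R(c^*,G^*)\le\liminf R(c^*,G_n)\le\Phi_p(G^*).$$
So $c^*$ is the Bayes rule for $G^*$. □

### 2.3 A Comparison Inequality

Write $G\preceq H$ if the two laws have the same finite mean and $dG/d(G+H)$ has a unimodal version. This means that some set carrying $G+H$ splits into a left part $I_1$, where the version is nondecreasing, and a right part $I_2$, where it is nonincreasing. The relation is a form of the variability order of Whitt (1985).

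Bayraktar and Wang (2026) show that a variable and a concave function of it, if uncorrelated, become nonpositively correlated after increasing reweighting. They use this to compare posterior updates in convex order. The next proof follows the same idea with a unimodal function. We claim no novelty for the idea, and the lemma is not used in Theorem 3.1.

**Lemma 2.4** *If $G\preceq H$, then $\Phi_p(G)\ge\Phi_p(H)$.*

**Proof:** Let $\mu$ be the common mean, $M=(G+H)/2$ and $\ell=dG/dM$. If $I_1$ or $I_2$ is $M$-null, then $\ell$ is monotone and uncorrelated with $t$. It is then constant, and $G=H$. So assume both have positive mass.

(a) *Reweighted means.* Let $w$ be nondecreasing with $0<w<1$. We show that
$$\frac{\int tw\,dG}{\int w\,dG}\le\nu:=\frac{\int tw\,dM}{\int w\,dM}\le\frac{\int tw\,dH}{\int w\,dH}. \tag{8}$$
Note that $\nu\ge\mu$. Both $\int_{I_2}(t-\mu)\,dM$ and $\int_{I_2}(t-\nu)w\,dM$ are positive. Choose $C>0$ so that
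$$q(t)=(t-\nu)w(t)-C(t-\mu)$$
has $M$-integral zero over $I_2$, and hence over $I_1$.

On $[\mu,\nu]$ we have $q\le0$. The function $w(t)(t-\nu)/(t-\mu)$ is nondecreasing on each of $[0,\mu)$ and $(\nu,\infty)$. Therefore $\{q>0\}$ is the union of an initial segment $P_1$ of $[0,\mu)$ and a terminal segment $P_2$ of $(\nu,\infty)$. If $P_1$ met $I_2$ it would contain $I_1$, contradicting $\int_{I_1}q\,dM=0$. Similarly, $P_2$ does not meet $I_1$.

Thus on $I_1$ the function $q$ is first positive and then nonpositive, and on $I_2$ the order is reversed. There are consequently constants $l_j$ with $(\ell-l_j)q\le0$ on $I_j$, and so $\int\ell q\,dM\le0$. Since $\int(t-\mu)\,dG=0$, this is the first inequality in (8). The second follows from $G+H=2M$. Reflecting the line shows that both inequalities reverse for the weight $1-w$.

(b) *Posterior means.* Fix $u\ge0$ and let $A=\{y:\hat\tau_G(y)>u\}$, an upper interval. We claim that
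$$E_G(\hat\tau_G-u)_+\le E_H(\hat\tau_H-u)_+. \tag{9}$$
If $A$ or its complement is null, the left side is $(\mu-u)_+$, and (9) is Jensen's inequality.

Otherwise apply (a) with $w(t)=P(Y\in A\mid\tau=t)$. Let $\xi_G$ and $\xi_H$ be the conditional means of $\tau$ given $1_A(Y)$ under the two laws. Both have mean $\mu$, and by (a) the two values of $\xi_G$ lie between those of $\xi_H$. Hence
$$E_G(\hat\tau_G-u)_+=E_G\{(\xi_G-u)1_A\}\le E_G(\xi_G-u)_+\le E_H(\xi_H-u)_+\le E_H(\hat\tau_H-u)_+ .$$
Finally, integrate (9) using $\psi(x)=x-\int_0^\infty2(x-u)_+(1+u)^{-3}du$. □

## 3 Main Result

Let $\tau,\tau'$ be independent with law $G$, and put $D=(\tau-\tau')/(2+\tau+\tau')$. With $F_n$ the $\chi^2_n$ distribution function, define
$$A_p(G)=E\frac\tau{1+\tau}+\frac2{1+E\tau}\,E\big[D^2(1-D^2)^{p/2}\big],$$
$$B_p(G)=\frac12\inf_{0\le\lambda\le\infty}E\Big[1+(\tau-1)F_{p+2}\Big(\frac\lambda{1+\tau}\Big)\Big].$$

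**Theorem 3.1** *Assume (1) and (2), and let $p\ge1$.*

**(a)** *The ratio of the risks is*
$$\rho_p=\frac{\psi(t_0)}{\max_{G\in\mathcal K}\Phi_p(G)}. \tag{10}$$

**(b)** *Let $\bar\rho_p=\psi(t_0)\big/\sup_{\operatorname{co}\mathcal G}\max(A_p,B_p)$. Then*
$$\rho_p\le\bar\rho_p\le\min(\rho^\star,\,2\rho_p). \tag{11}$$

**(c)** *Suppose $\rho^\star>1$, and put $J=t_0(1-1/\rho^\star)$. Then*
$$\frac{(p-2)_+\,J}{pJ+2}\le\frac{1-1/\rho_p}{1-1/\rho^\star}\le1. \tag{12}$$
*Both bounds are best possible: for every $p$ and every $J_0>0$, each is approached by one-element classes with $J\to J_0$.*

**(d)** *If the point mass $\delta_{t_0}$ belongs to $\mathcal K$, then $\rho_p=\rho^\star=1$ for every $p$. Otherwise*
$$1<\rho_1<\rho_2<\cdots<\rho^\star,\qquad \lim_{p\to\infty}\rho_p=\rho^\star.$$

**Proof: (a) Calculation of the ratio.** In the Frobenius norm, the rule $Ax+b$ has risk $\|A-I\|^2E\tau+\|A\|^2+\|b\|^2$. Its maximum risk is therefore its risk under $N_p(0,t_0I)$. This gives $r_L=p\psi(t_0)$, as in Vidakovic and DasGupta (1991). Now apply Lemma 2.3.

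**(b) The upper bound.** Put $e=E(k_V/V)$ and $V'=1+\tau'$. Symmetrization gives
$$e\,(f+g)-f^2=E\Big[\frac{(V-V')^2}{2VV'}k_Vk_{V'}\Big]=E\Big[\frac{2D^2}{1-D^2}k_Vk_{V'}\Big].$$
Divide by $f+g$ and integrate. By (5),
$$\Phi_p(G)-E\psi(\tau)=E\Big[\frac{2D^2}{1-D^2}\int\frac{k_Vk_{V'}}{f+g}\,dy\Big].$$
Since $\int(f+g)=1+E\tau$, the Cauchy–Schwarz inequality bounds the inner integral below by $(\int\sqrt{k_Vk_{V'}})^2/(1+E\tau)$. A gamma integral evaluates this Hellinger affinity:
$$\Big(\int\sqrt{k_Vk_{V'}}\Big)^2=\Big\{\frac{4VV'}{(V+V')^2}\Big\}^{(p+2)/2}=(1-D^2)^{(p+2)/2}.$$
Thus $E\psi(\tau)\le A_p\le\Phi_p$.

Next, $g/f$ is nondecreasing, so
$$\int\min(f,g)=\inf_\lambda\Big\{\int_0^\lambda g+\int_\lambda^\infty f\Big\}=2B_p.$$
As in the nearest neighbor bound of Cover and Hart (1967), we have $\frac12\min(f,g)\le fg/(f+g)\le\min(f,g)$. Hence $B_p\le\Phi_p\le2B_p$. These inequalities and (10) give (11).

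**(c) The converse.** The right inequality in (12) follows from (b), and the left one is trivial for $p\le2$. Let $p\ge3$, and put
$$v_0=1+t_0,\qquad \alpha=\frac{(p-2)J}{pJ+2},\qquad \beta=\frac{1-\alpha}{v_0}.$$
We use a James–Stein rule with added linear shrinkage, $c(y)=1-\beta-\alpha p/y$. Under $k_v$, the variable $p/Y$ has mean $1/v$ and second moment $p/\{(p-2)v^2\}$. So (6) gives, with $v=1+t$,
$$1-R(c,t)=\Big(2\alpha-\frac{p\alpha^2}{p-2}\Big)\frac1v+2\beta(1-\alpha)-\beta^2v.$$
The coefficient of $1/v$ is positive, because $0<\alpha<(p-2)/p$. Every $G\in\mathcal G$ has $EV\le v_0$ and $E(1/V)\ge1-s=(1+J)/v_0$. Therefore
$$v_0\{1-R(c,G)\}\ge\Big(2\alpha-\frac{p\alpha^2}{p-2}\Big)(1+J)+(1-\alpha)^2=1+\alpha J.$$
It follows that $t_0(1-1/\rho_p)=v_0(1-r_\Gamma/p)-1\ge\alpha J$, which is (12).

We turn to sharpness. For a one-element class, the middle term of (12) is $J_p/J$, where
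$$J=EV\,E(1/V)-1,\qquad J_p=EV\int\frac{f^2}h\,dy-1,\qquad h=EVk_V.$$
Neither $J$ nor $J_p$ changes when $V$ is multiplied by a constant. We may therefore use any $V$ bounded away from zero, and rescale it afterwards so that $V\ge1$.

*Left bound, $p\ge3$.* Let $V\sim\mathrm{Beta}(b,a)$ with $a+b=p/2$ and $1<b<p/2$. Then
$$EV=1-\frac{2a}p,\qquad J=\frac{2a}{p(b-1)},$$
and $J$ takes every positive value as $b$ varies. The substitution $z=1/v$ gives
$$h(y)\propto y^{p/2}\int_1^\infty(z-1)^{a-1}e^{-yz/2}\,dz.$$
The formula for $f$ is the same with an extra factor $z$ in the integrand. Hence $f/h=1+2a/y$, and $\int f^2/h=1+(2a/p)E(1/V)$. Consequently
$$\frac{J_p}J=\frac{2a}p=\frac{(p-2)J}{pJ+2}.$$
Now condition on $V\ge\epsilon$ and let $\epsilon\to0$. Both $J$ and $J_p$ converge to the values just found. For $J_p$ this is dominated convergence, since $f^2/h\le E(k_V/V)$ and $E(1/V)<\infty$.

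*Left bound, $p\le2$.* For $j=1,\dots,N$, give the point $v_j=2^{-N-j}$ probability $J_0v_j/N$. Put the remaining probability $1-\epsilon$ at 1. As $N\to\infty$, we have $\epsilon\to0$, $EV\to1$ and $J\to J_0$.

For $v,v'\le1$,
$$\int\frac{k_vk_{v'}}{k_1}=(v+v'-vv')^{-(p+2)/2}\le\max(v,v')^{-2}.$$
Since $h\ge(1-\epsilon)k_1$, it follows that
$$(1-\epsilon)\int\frac{f^2}h\le1+\frac{J_0^2}{N^2}\sum_{i,j}2^{-|i-j|}\le1+\frac{3J_0^2}N.$$
Hence $J_p\to0$.

*Right bound.* Fix $t>0$. Let $\tau=t$ with probability $1-\epsilon$, and $\tau=t+J_0(1+t)/\epsilon$ otherwise. The mean does not depend on $\epsilon$, and the law tends weakly to $\delta_t$. So $J\to J_0$, and both $s$ and $\Phi_p$ tend to $\psi(t)$. The middle term of (12) tends to 1.

**(d) Dependence on the dimension.** If $\delta_{t_0}\in\mathcal K$, then $s\ge\psi(t_0)$, so $1\le\rho_p\le\rho^\star\le1$.

Suppose $\delta_{t_0}\notin\mathcal K$, and let $G_p$ maximize $\Phi_p$ on $\mathcal K$. If $G_p$ were a point mass $\delta_t$, Lemma 2.3 would make the linear rule $\psi(t)X$ Γ-minimax. Then $p\psi(t)=r_\Gamma=r_L$, which forces $t=t_0$, a contradiction. Lemma 2.2 therefore gives
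$$\Phi_1(G_1)<\psi(t_0),\qquad \Phi_{p+1}(G_{p+1})<\Phi_p(G_{p+1})\le\Phi_p(G_p).$$
By (10), $1<\rho_1<\rho_2<\cdots$. In particular $\rho^\star>1$, and (12) gives the limit. □

**Remark 3.1** In no dimension is (3) accurate up to a constant factor. Take the single law $(1-\epsilon)\delta_0+\epsilon\delta_T$ and let $\epsilon\to0$. By dominated convergence,
$$\frac{\Phi_p}\epsilon=T\int\frac{fk_{1+T}}{f+g}\to T.$$
So $\rho_p\to1$, while $\rho^\star\to1+T$, and $T$ is arbitrary.

**Remark 3.2** Any single $G\in\operatorname{co}\mathcal G$ gives the bound $\rho_p\le\psi(t_0)/A_p(G)$, and $A_p(G)>E\psi(\tau)$ unless $G$ is a point mass. Some such extra information about $\mathcal G$ is necessary. The last construction in (c) shows that, even for fixed $p$, no upper bound depending continuously on $(t_0,s)$ alone can be smaller than $\rho^\star$.

**Remark 3.3** For $p\ge3$, the left inequality in (12) is equivalent to
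$$r_\Gamma\le ps+2(1-s)\,\frac{pJ}{pJ+2},$$
which strictly improves (4). For a single prior, the calculation is the familiar one behind the inequalities of Hardy and Heisenberg.

The next theorem removes the maximization from (10) when the mixing laws have additional structure.

**Theorem 3.2** *Assume (1) and (2).*

**(a)** *Let $\mathcal G\subset\mathcal H$, where $\mathcal H$ is a convex class of laws with finite but unbounded means. Suppose $G_0\in\mathcal K$ has mean $t_0$, and $G_0\preceq H$ for every $H\in\mathcal H$ with that mean. Then, for every $p$, the Bayes rule for $G_0$ is Γ-minimax and $\rho_p=\psi(t_0)/\Phi_p(G_0)$.*

**(b)** *Suppose one of the following holds.*

*(i) All laws in $\mathcal G$ are carried by $[T_1,T_2]$. Let $H_\mu$ be the law on $\{T_1,T_2\}$ with mean $\mu$.*

*(ii) All laws in $\mathcal G$ have log-concave densities. Let $H_\mu$ be the exponential law with mean $\mu$.*

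*Then, for every $p$,*
$$\rho_p\le\psi(t_0)/\Phi_p(H_{t_0}), \tag{13}$$
*with equality for $\mathcal G=\{H_{t_0}\}$.*

**Proof:** (a) Let $G\in\operatorname{co}\mathcal G$ have mean $\mu$. Take $H\in\mathcal H$ with mean $\mu'>t_0$, and put $\epsilon=(t_0-\mu)/(\mu'-\mu)$. Concavity and Lemma 2.4 give
$$(1-\epsilon)\Phi_p(G)\le\Phi_p\big((1-\epsilon)G+\epsilon H\big)\le\Phi_p(G_0).$$
Let $\mu'\to\infty$. Thus $G_0$ maximizes $\Phi_p$ on $\mathcal K$, and Lemma 2.3 applies.

(b) Let $G\in\mathcal G$ have mean $\mu$. In case (i), $dG/d(G+H_\mu)$ equals 1 on $(T_1,T_2)$ and is at most 1 at the endpoints. In case (ii), $dG/dH_\mu$ is log-concave. In both cases $G\preceq H_\mu$, so $r_\Gamma\ge p\Phi_p(H_\mu)$. Let $\mu\to t_0$ along $\mathcal G$, and use weak continuity. The equality case is (10). □

## 4 Examples

The classes in the first four examples are those of Vidakovic and DasGupta (1991).

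**Example 4.1** Let $\mathcal G$ be the Poisson laws with means $0<\lambda<\Lambda$. Take for $\mathcal H$ all finite mixtures of Poisson laws, and let $G_0$ be Poisson with mean $\Lambda$. For $H\in\mathcal H$, the ratio $dH/dG_0$ is a positive combination of exponentials in $t$, and hence convex. Theorem 3.2(a) gives
$$\rho_p=\psi(\Lambda)/\Phi_p(G_0).$$

As $\Lambda\to0$, we have $f\to k_1$ and $g/\Lambda\to k_2$ pointwise. Fatou's lemma gives $\liminf\Phi_p(G_0)/\Lambda\ge1$, so $\rho_p\to1$ for every fixed $p$. Here $\rho^\star\to2$, and for that reason the earlier paper left the quality of the linear rule undecided for small $\Lambda$. The linear rule is in fact asymptotically optimal.

**Example 4.2** Let $\mathcal G$ be the inverse gamma laws $\mathcal{IG}(m/2,m\sigma^2/2)$ with $0<\sigma\le S$, where $m>2$ is fixed. The priors are multivariate $t$. Let $\mathcal H$ consist of all finite mixtures over $\sigma>0$, and let $G_0$ correspond to $\sigma=S$. Now $dH/dG_0$ is convex in $1/t$, so Theorem 3.2(a) applies. The $t$ prior with scale $S$ is least favorable in every dimension.

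**Example 4.3** Let $\mathcal G$ consist of all laws on $[0,\infty)$ that are unimodal about $c$ and have mean at most $t_0$, where $t_0>c$. Let $\mathcal H$ be the same class with only finiteness of the mean required, and let $G_0=\mathcal U[c,2t_0-c]$.

For $H\in\mathcal H$, the ratio $dG_0/d(G_0+H)$ is nondecreasing on $(c,2t_0-c]$ and zero elsewhere. So $G_0$ is least favorable, and
$$\rho_p=\psi(t_0)/\Phi_p(G_0).$$
With $c=0$, the same conclusion covers the subclass $\{\mathcal U[0,m]:0\le m\le2t_0\}$. By Theorem 3.1(d), the values of $\rho^\star$ given for these classes in the earlier paper are limits as $p\to\infty$, and are attained in no finite dimension.

**Example 4.4** Let $\mathcal G=\{0.9\,\delta_1+0.1\,\delta_t:1\le t\le T\}$ and $p=1$. Table 1 compares (3) with the closed-form bound of Remark 3.2, evaluated at $t=T$ and rounded upward. The last row is the bound that Vidakovic and DasGupta obtained for this example by numerical integration.

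| $T$ | 2 | 3 | 5 | 10 |
|---|---|---|---|---|
| $\rho^\star$ | 1.0138 | 1.0390 | 1.0938 | 1.2112 |
| $\psi(t_0)/A_1$ | 1.0009 | 1.0062 | 1.0310 | 1.1222 |
| numerical bound | 1.0005 | 1.0049 | 1.0270 | 1.1047 |

Table 1.

**Example 4.5** Let $C_p(T)$ be the supremum of $\rho_p$ over all classes carried by $[0,T]$. This is the analogue here of the Ibragimov–Has'minskii constant. By Remark 3.1, inequality (3) cannot give a bound below $1+T$. Theorem 3.2(b) gives the exact value
$$C_p(T)=\sup_{0<\epsilon\le1}\frac{\psi(\epsilon T)}{\Phi_p\big((1-\epsilon)\delta_0+\epsilon\delta_T\big)}.$$

For a closed-form bound, note that any $G$ on $[0,T]$ satisfies
$$\frac2{1+E\tau}\,E\frac{D^2}{1-D^2}=\psi(E\tau)-E\psi(\tau)\le\psi(T)\,\psi(E\tau).$$
The inequality holds because $E\psi(\tau)\ge E\tau/(1+T)$. Since $|D|\le T/(2+T)$, the bound $\Phi_p\ge A_p$ yields
$$1-\frac1{C_p(T)}\le\frac T{1+T}\bigg[1-\Big\{\frac{4(1+T)}{(2+T)^2}\Big\}^{(p+2)/2}\bigg].$$
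For instance, $C_1(1)<1.089$, in place of 2.

For the two-point law, (5) gives
$$\psi(\epsilon T)-\Phi_p=\frac{\epsilon^2(1-\epsilon)^2T^2}{(1+\epsilon T)^2}\int\frac{(k_{1+T}-k_1)^2}{f+g}\,dy.$$
The denominator $f+g$ lies between $\min(k_1,k_{1+T})$ and $(1+T)\max(k_1,k_{1+T})$. By dominated convergence, the integral is asymptotic to $(p+2)T^2/2$ as $T\to0$, uniformly in $\epsilon$. Divide by $\psi(\epsilon T)$ and maximize $\epsilon(1-\epsilon)^2$. For fixed $p$ we obtain
$$C_p(T)=1+\frac{2(p+2)}{27}\,T^3+o(T^3),\qquad T\to0.$$
The worst loss from using a linear rule is thus cubic in $T$, where (3) allows a loss of order $T$.

## 5 Generalization

Now let $X\mid\theta\sim N_p(\theta,\Sigma)$ and $\theta\mid\tau\sim N_p(0,\tau\Psi)$, with $\Sigma$ and $\Psi$ positive definite. A linear change of coordinates makes $\Sigma=I$ and $\Psi=\operatorname{diag}(\lambda_1,\dots,\lambda_p)$. It turns squared error into a positive definite quadratic loss, whose diagonal entries we call $q_i$.

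Given $\tau$, let $Y^{(i)}$ have independent coordinates. The $i$th is $(1+\lambda_i\tau)\chi^2_3$, and the $j$th is $(1+\lambda_j\tau)\chi^2_1$ for $j\ne i$. Put
$$\hat\tau_i=E(\tau\mid Y^{(i)}),\qquad L(t)=\sum_iq_i\psi(\lambda_it),\qquad \Phi(G)=\sum_iq_iE\psi(\lambda_i\hat\tau_i).$$

**Theorem 5.1** *Under (2), the ratio of the risks is $\rho=L(t_0)/\max_{\mathcal K}\Phi$. If $\delta_{t_0}\in\mathcal K$, then $\rho=1$. Otherwise*
$$1<\rho<\frac{L(t_0)}{\sup_{\mathcal G}EL(\tau)}. \tag{14}$$
*Theorem 3.2 remains true with $L$ and $\Phi$ in place of $\psi$ and $\Phi_p$.*

**Proof:** As before, the maximum risk of an affine rule is its risk at $\tau=t_0$, so $r_L=L(t_0)$.

Bayes rules have coordinates $c_i(X_1^2,\dots,X_p^2)X_i$ with $0\le c_i\le1$. For any rule of this form, changing the sign of $(X_i,\theta_i)$ shows that the errors in different coordinates are uncorrelated. The calculation in Lemma 2.1 shows that the $i$th mean squared error, given $\tau=t$, is
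$$E\big[c_i(Y^{(i)})^2+\lambda_it\{1-c_i(Y^{(i)})\}^2\mid\tau=t\big].$$
The Bayes risk is therefore $\Phi(G)$. Concavity, weak continuity and Lemma 2.3 follow as before, with $\mathcal C^p$ in place of $\mathcal C$. This proves the formula for $\rho$, and gives $\rho=1$ when $\delta_{t_0}\in\mathcal K$.

If $G$ is not a point mass, then $\hat\tau_i$ is strictly increasing in each coordinate of $Y^{(i)}$, and the posterior of $\tau$ is not degenerate. Hence
$$L(E\tau)>\Phi(G)>EL(\tau).$$
If $\delta_{t_0}\notin\mathcal K$, no point mass maximizes $\Phi$, by the argument in Theorem 3.1(d). This gives $\rho>1$. Equality on the right of (14) would make any maximizer of $EL(\tau)$ on $\mathcal K$ both a point mass and a maximizer of $\Phi$, which is impossible.

Finally, $\{\hat\tau_i>u\}$ is an increasing set, so its probability is nondecreasing in $\tau$. The proof of (9) therefore applies to each $\hat\tau_i$. Lemma 2.4 and Theorem 3.2 follow for $\Phi$. □

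For $\Sigma=I$, the right side of (14) is the bound in Section 5 of Vidakovic and DasGupta (1991). The least favorable mixing laws in Examples 4.1–4.3 remain least favorable for every positive definite $\Sigma$ and $\Psi$.
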